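# Knot Designs versus Eigenfunction Designs for Linear Functional-Input Gaussian Processes

Claude

*Autonomous unpublished manuscript*

*Abstract:* A functional-input Gaussian process with a linear kernel can be trained on eigenfunctions of the underlying Matérn kernel, or on translates of that kernel centered at knots. The existing error bounds suggest that knots give a slower rate. We compare the two choices by their worst-case mean squared prediction error over the unit ball of the Matérn space, as the number $n$ of runs grows with the convex domain, its dimension $d$ and the smoothness $\nu$ fixed. Quasi-uniform knots attain the optimal rate, and suitably chosen ones come within a factor of six of the optimal error, for every $d$ and $\nu$. The factor can be brought arbitrarily close to one when $d=1$. When $d\ge2$, it is at least $1+cd/(d+2\nu)$ for all quasi-uniform knots, where $c>0$ is an absolute constant. For knots on a lattice, with $o(n)$ exceptions, the best factor is exactly $\Delta^{-2-4\nu/d}$, where $\Delta$ is the sphere packing density of the dual lattice. In particular, no lattice design is asymptotically optimal among knot designs when $d\ge6$.

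## 1. Introduction

Many computer experiments take a function as input, such as the refractive index of a scattering medium. Each run is expensive, so the training inputs of a surrogate model must be chosen with care. Sung et al. (2024) introduced Gaussian process (GP) surrogates for this setting and related their mean squared prediction error (MSPE) to the design.

This paper is motivated by their analysis of the linear kernel, which is built from a Matérn kernel $\Psi$ of smoothness $\nu$ on a domain in $\mathbb R^d$. For a test input in the reproducing kernel Hilbert space (RKHS) of $\Psi$, their Corollary 1 gives an MSPE of $O(n^{-4\nu/d})$ when the training inputs are the first $n$ eigenfunctions of $\Psi$. Their Corollary 2 gives $O(n^{-2\nu/d})$ for the more convenient inputs $\Psi(\cdot,x_i)$ with quasi-uniform knots $x_i$. On this basis they recommend eigenfunctions where these are available. We ask how much is really lost by using knots.

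Several lines of work bear on this question. The optimality of eigenfunctions is a classical fact about widths; see Santin and Schaback (2016). Melkman and Micchelli (1978) showed that translates of a totally positive kernel can be exactly optimal in one dimension. In general RKHSs, Dolbeault, Krieg and Ullrich (2023) proved that point samples attain the optimal polynomial order of $L_2$ approximation under a trace condition, and Chkifa et al. (2026) obtained explicit constants. Their bounds yield knot designs of optimal order, but with a factor that diverges as $\nu/d\to\infty$. Dual lattice packings appear in the sampling of band-limited functions (Petersen and Middleton, 1962) and in the interpolation of very smooth random fields (Künsch, Agrell and Hamprecht, 2005).

We first observe that both designs have worst-case MSPE of exact order $n^{-2-4\nu/d}$, so the comparison is about constants. We then prove three results on the ratio of the two errors as $n\to\infty$.

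1. A sequentially constructed quasi-uniform design has ratio below six, for every dimension, smoothness and convex domain.
2. For $d\ge2$, every quasi-uniform design has ratio at least $1+cd/(d+2\nu)$, with $c>0$ absolute. For fixed $\nu$, the gap therefore persists in high dimensions.
3. For each lattice, the best ratio obtainable by altering $o(n)$ knots is an explicit power of the packing density of the dual lattice. This formula is exact at every finite smoothness.

The upper bound adapts the barrier method of Batson, Spielman and Srivastava (2012), in a form close to its use for principal submatrices by Ravichandran (2020). The lower bound combines a trace argument in the style of Landau (1967) with a random translation of a frequency ball. It is related in spirit to the fact that a ball has no orthogonal basis of exponentials (Fuglede, 1974; Iosevich, Katz and Pedersen, 1999).

Section 2 describes the model, and Section 3 states the results. Section 4 evaluates the constants for common designs, and Section 5 lists what remains open. All proofs are in the Supplementary Materials.

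## 2. Functional-Input Gaussian Process with a Linear Kernel

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. For $\nu>0$, put
$$s=\nu+d/2,\qquad b=\frac d{2s}=\frac d{d+2\nu}\in(0,1).$$
Let $\Psi$ be the Matérn kernel with Fourier transform $(4\nu+|\xi|^2)^{-s}$. Multiplying $\Psi$ by a constant does not affect the ratios below. Let $f$ be the centered GP with covariance
$$K(g,g')=\int_\Omega\int_\Omega g(x)g'(x')\Psi(x,x')\,dx\,dx',$$
and let $\hat f(g)$ be the conditional mean of $f(g)$ given $f(g_1),\dots,f(g_n)$.

Write $\mathcal T$ for the integral operator of $\Psi$ on $L_2(\Omega)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and orthonormal eigenfunctions $\phi_j$. Write $\mathcal N$ for the RKHS of $\Psi$, which is $H^s(\Omega)$ with an equivalent norm. Theorem 1 of Sung et al. (2024) states that
$$\mathbb E\big(f(g)-\hat f(g)\big)^2=\min_{a\in\mathbb R^n}\Big\|\mathcal Tg-\sum_{i=1}^n a_i\mathcal Tg_i\Big\|_{\mathcal N}^2.\tag{2.1}$$
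We study the best constant in their error bounds,
$$R(g_1,\dots,g_n)=\sup_{\|g\|_{\mathcal N}\le1}\mathbb E\big(f(g)-\hat f(g)\big)^2.$$
For a knot set $X=\{x_1,\dots,x_n\}\subset\Omega$, we write $R(X)$ for its value at $g_i=\Psi(\cdot,x_i)$.

Let $h_X=\sup_{x\in\Omega}\min_i|x-x_i|$ be the fill distance, and let $q_X=\min_{i\ne j}|x_i-x_j|/2$. A sequence of $n$-point sets $X_n$ is *quasi-uniform* if $h_{X_n}/q_{X_n}$ is bounded.

Let $B$ be the closed unit ball of $\mathbb R^d$. The eigenvalue asymptotics of Widom (1963) give
$$\#\{j:\lambda_j>L^{-2s}\}\sim N(L):=(2\pi)^{-d}|\Omega||B|L^d,\qquad L\to\infty.\tag{2.2}$$
Equivalently, $\lambda_n\sim(n/N(1))^{-1/b}$. This decay is faster than the $n^{-2\nu/d}$ used by Sung et al. (2024), whose Corollary 1 remains valid as an upper bound.

## 3. Efficiency of Knot Designs

### 3.1 Convergence rate

**Proposition 1.**

1. *Any $n$ inputs satisfy $R(g_1,\dots,g_n)\ge\lambda_{n+1}^2$, with equality for $g_i=\phi_i$.*
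2. *There is a constant $C=C(\Omega,\nu)$ such that $R(X)\le Ch_X^{4\nu+2d}$ for every knot set $X$.*

Part 1 is the usual width argument. Part 2 is a duality argument of the kind used for superconvergence (Schaback, 1999). Together they show that quasi-uniform knots attain the optimal order $n^{-2-4\nu/d}$. It remains to study the ratio
$$\rho(X_n)=R(X_n)/\lambda_{n+1}^2\ge1.$$

### 3.2 A sequential design within a universal factor

Throughout the paper, $m(y)=y^3-y$.

**Theorem 1.**

1. *If $\lambda>0$ and*
$$n\ge\sum_{j=1}^\infty\frac{3}{3+m(\lambda/\lambda_j)},$$
*then there are $n$ knots with $R(X_n)\le\lambda^2$.*
2. *For every $d$, $\nu$ and $\Omega$, there is a quasi-uniform sequence with $\limsup_{n\to\infty}\rho(X_n)<6$.*

The knots are selected one at a time. Each one reduces the integrated variance of an auxiliary GP on $\Omega$, whose covariance is adjusted after every step. The factor stays bounded as $\nu\to\infty$ because $m(0)=0$. An eigenvalue far above $\lambda$ thus costs essentially one knot, just as it costs one run in the eigenfunction design.

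### 3.3 A lower bound in dimensions two and higher

Call a sequence $(X_n)$ *essentially separated* if, after deleting $o(n)$ knots, the remaining sets $X_n'$ satisfy $\liminf n^{1/d}q_{X_n'}>0$. Every quasi-uniform sequence has this property.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $\nu>0$ and $\Omega$, every essentially separated sequence satisfies*
$$\liminf_{n\to\infty}\rho(X_n)\ge1+\frac{c\,d}{d+2\nu}.$$

The constant does not depend on how well the knots are separated. The obstruction is geometric. A design with ratio near one must alias frequencies just outside a certain ball to frequencies just inside it. For point knots, the same must hold for every translate of the ball. On the line, a single frequency shift does this at all translates. In higher dimensions, the curvature of the sphere prevents it.

### 3.4 The exact constant for lattice designs

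Let $\Lambda\subset\mathbb R^d$ be a lattice of full rank, with dual $\Lambda^*=\{k:k\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. Let $\Delta(\Lambda^*)$ be the fraction of space covered by the largest nonoverlapping equal balls centered at $\Lambda^*$. A *$\Lambda$-design* is a sequence $(X_n)$ that differs from $\Omega\cap h_n\Lambda$ in $o(n)$ points, for some $h_n\to0$. The exceptional points allow a refinement near the boundary.

**Theorem 3.** *For all $d\ge1$, $\nu>0$ and $\Omega$, every $\Lambda$-design satisfies*
$$\liminf_{n\to\infty}\rho(X_n)\ge\rho_\Lambda:=\Delta(\Lambda^*)^{-2-4\nu/d},$$
*and some $\Lambda$-design satisfies $\rho(X_n)\to\rho_\Lambda$. For each $\varepsilon>0$, there is also a quasi-uniform sequence with $\limsup\rho(X_n)\le\rho_\Lambda+\varepsilon$.*

The best lattice is therefore the dual of the densest lattice packing, whatever the smoothness.

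**Corollary 1.**

1. *The infimum of $\limsup\rho(X_n)$ over quasi-uniform sequences equals one if and only if $d=1$.*
2. *The design of Theorem 1(2) is asymptotically better than every lattice design if $d\ge6$. The same holds for $d=2,3,4,5$ when $\nu\ge9,\ 3,\ 2,\ 1/2$, respectively.*

## 4. Numerical Comparison

Table 1 evaluates the theorems at $\nu=5/2$, the value used in the experiments of Sung et al. (2024). The entries come from the formulas above, not from simulation.

| $d$ | Cubic grid | Best lattice | Theorem 1 |
|---|---|---|---|
| 1 | 1 | 1 | $<6$ |
| 2 | 5.42 | 1.98 (hexagonal) | $<6$ |
| 3 | 31.5 | 4.97 (body-centered cubic) | $<6$ |
| 4 | 199 | 8.79 ($D_4$) | $<6$ |
| 8 | $7.1\times10^5$ | 86.3 ($E_8$) | $<6$ |

*Table 1: Asymptotic worst-case MSPE relative to the eigenfunction design.*

For planar inputs, as in their scattering application, a hexagonal design refined near the boundary loses less than a factor of two. From dimension four onward, every lattice is beaten at this smoothness.

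## 5. Concluding Remarks

Well-chosen knots lose at most a universal constant factor against eigenfunctions. For essentially separated designs, some loss is unavoidable exactly when $d\ge2$. Space-filling alone does not control the loss: for fixed $d\ge2$, that of every lattice grows exponentially in $\nu$.

Several questions remain. We have not found the best ratio over all knot designs for $d\ge2$, and the constant produced by the proof of Theorem 2 is very small. We do not know whether the gap stays open as $\nu/d\to\infty$, or whether the separation assumption can be dropped. Finally, the sequential rule uses the spectrum of $\mathcal T$, so a cheaper rule with the same guarantee would be useful.

---

# Supplementary Materials

Constants $c,C$ may change from line to line. Let $A$ be the Fourier multiplier $(4\nu+|\xi|^2)^s$. We use the following standard facts (Wendland, 2004, Chapter 10):
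$$\|g\|_{\mathcal N}^2=\sum_j\frac{\langle g,\phi_j\rangle_{L_2}^2}{\lambda_j}=\min_{\tilde g|_\Omega=g}\|A^{1/2}\tilde g\|_{L_2(\mathbb R^d)}^2,\qquad\langle g,\mathcal Tw\rangle_{\mathcal N}=\langle g,w\rangle_{L_2}.$$
We also use Stein's extension operator from $\Omega$ to $\mathbb R^d$, which is bounded on both $L_2$ and $H^s$.

## S1. Proof of Proposition 1

**Lemma 1** (Arcangéli et al., 2007). *If $u\in H^s(\Omega)$ vanishes on a subset of $\Omega$ with fill distance $h$, then $\|u\|_{L_2(\Omega)}\le C(\Omega,s)h^s\|u\|_{H^s(\Omega)}$.*

By duality, (2.1) is the supremum of $\langle g,w\rangle_{L_2}^2$ over $\|w\|_{\mathcal N}\le1$ with $\langle w,g_i\rangle_{L_2}=0$ for all $i$. Taking the supremum over $g$ gives
$$R(g_1,\dots,g_n)=\sup\big\{\|\mathcal Tw\|_{\mathcal N}^2:\ \|w\|_{\mathcal N}\le1,\ \langle w,g_i\rangle_{L_2}=0\text{ for all }i\big\}.\tag{S1.1}$$
Part 1 follows from the min–max principle.

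For knots, the constraints say that $u=\mathcal Tw$ vanishes on $X$. Lemma 1 gives
$$\|u\|_{\mathcal N}^2=\langle u,w\rangle_{L_2}\le Ch_X^s\|u\|_{\mathcal N}\|w\|_{L_2},\qquad\|w\|_{L_2}^2=\langle w,u\rangle_{\mathcal N}\le\|u\|_{\mathcal N}.$$
Therefore
$$\|w\|_{L_2(\Omega)}\le Ch_X^s,\qquad\|u\|_{\mathcal N}\le Ch_X^{2s},\qquad\|u\|_{L_2(\Omega)}\le Ch_X^{3s},\tag{S1.2}$$
which proves part 2. ∎

We record a reformulation for later use. Given $\lambda>0$, put $y_j=\lambda/\lambda_j$. Let $W_X$ be the space of functions $u=\sum_ju_j\phi_j$ with $\sum_jy_j^3u_j^2<\infty$ that vanish on $X$. Then (S1.1) reads
$$\frac{R(X)}{\lambda^2}=\sup_{u\in W_X\setminus\{0\}}\frac{\sum_jy_ju_j^2}{\sum_jy_j^3u_j^2}.\tag{S1.3}$$
Thus $R(X)\le\lambda^2$ if and only if $Q(u):=\sum_jm(y_j)u_j^2$ is nonnegative on $W_X$.

## S2. Proof of Theorem 1

**Step 1: adding one knot.** Let $e_1\le e_2\le\cdots$ be the eigenvalues of $Q$ on $W_X$, with $L_2$-orthonormal eigenfunctions $v_l$. For $\theta>-e_1$, define
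$$\Phi_X(\theta)=\sum_l(e_l+\theta)^{-1}.$$
Let $0\le\varepsilon<1$ and $0<\delta\le(1-\varepsilon)/\Phi_X(\theta)$, and set $\theta'=\theta-\delta$. Since $(e_1+\theta)^{-1}<\Phi_X(\theta)$, we have $\theta'>-e_1$. Put
$$r_l=(e_l+\theta')^{-1},\qquad\bar r=\sum_lr_l^2\Big/\sum_lr_l.$$
Jensen's inequality gives
$$\Phi_X(\theta)=\sum_l\frac{r_l}{1+\delta r_l}\ge\frac{\Phi_X(\theta')}{1+\delta\bar r},$$
and hence
$$\Phi_X(\theta')\le\Phi_X(\theta)+(1-\varepsilon)\bar r.\tag{S2.1}$$

With squared norm $Q+\theta'\|\cdot\|_{L_2}^2$, the space $W_X$ has reproducing kernel $\Sigma(x,x')=\sum_lr_lv_l(x)v_l(x')$, whose trace is $\Phi_X(\theta')$. Adding a knot $x$ with $\Sigma(x,x)>0$ subtracts $\Sigma(\cdot,x)\Sigma(x,\cdot)/\Sigma(x,x)$ from this kernel. The trace therefore decreases by
$$\frac{\sum_lr_l^2v_l(x)^2}{\sum_lr_lv_l(x)^2}.\tag{S2.2}$$
The integrals of the numerator and the denominator have ratio $\bar r$, so (S2.2) is at least $\bar r$ somewhere. Choose any $x$ at which it is at least $(1-\varepsilon)\bar r$. By (S2.1),
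$$\Phi_{X\cup\{x\}}(\theta')\le\Phi_X(\theta).$$

Start from $X=\emptyset$ and $\theta=3$, which is allowed because $m>-1$. If $3\Phi_\emptyset(3)\le(1-\varepsilon)n$, we can take $n$ steps with $\delta=3/n$. At the end $\theta=0$ and $e_1>0$, so $R(X)\le\lambda^2$. The case $\varepsilon=0$ is part 1.

**Step 2: the constant.** Take $\lambda=L^{-2s}$. By (2.2) and dominated convergence,
$$\frac{3\Phi_\emptyset(3)}{N(L)}\to I:=\int_0^\infty\frac{3}{3+y^3-y}\,by^{b-1}dy.$$
Since $y/(3+y^3)\le0.2544$,
$$\frac3{3+y^3-y}\le\frac3{3+y^3}+1.342\,\frac{3y}{(3+y^3)^2}.$$
Substituting $y=3^{1/3}t$ gives
$$I\le3^{b/3}\Big(\frac{\pi b/3}{\sin(\pi b/3)}+1.342\cdot3^{-2/3}\,b\int_0^\infty\frac{t^b\,dt}{(1+t^3)^2}\Big).$$
The first term in parentheses is a power series in $b^2$ with positive coefficients, so it is at most $1+0.21b^2$. The last integral is convex in $b$. It equals $4\pi/(9\sqrt3)$ at $b=0$ and half of that at $b=1$. Consequently,
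$$I\le3^{b/3}\big(1+0.21b^2+0.521b(1-b/2)\big)\le3^{b/3}e^{0.521b},$$
and $I^{2/b}\le3^{2/3}e^{1.042}<5.9$.

Fix a small $\varepsilon>0$ and define $L$ by $N(L)=(1-\varepsilon)^3n/I$. For large $n$, Step 1 can be run with $\lfloor(1-\varepsilon)n\rfloor$ knots. Every completion to $n$ knots then satisfies
$$\limsup\rho(X_n)\le\big(I/(1-\varepsilon)^3\big)^{2/b}<6.$$

**Step 3: quasi-uniformity.** We first show that $\bar r\ge c$ at every step, with $c$ independent of $n$. The span of $\phi_1,\dots,\phi_{2n}$ meets $W_X$ in dimension at least $n$, and $Q\le y_{2n}^3\|\cdot\|_{L_2}^2\le C\|\cdot\|_{L_2}^2$ there. Hence $\sum r_l^2\ge cn$. If $\bar r\le1$, then (S2.1) gives $\sum r_l\le Cn$. In either case, $\bar r\ge c$.

For $0<\eta<1$, let $U$ be the set of points of $\Omega$ within distance $\eta/L$ of the current knots. Extend $u\in W_X$ to $\mathbb R^d$. Apply the rescaled embedding of $H^s$ into the Hölder space $C^\gamma$, with $\gamma=\min(\nu,1)/2$, on the triples of the cubes of a grid of side $1/L$. Since $u$ vanishes at the knots, summing over the cubes yields
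$$\int_Uu^2\le C\eta^{2\gamma}\sum_j(1+y_j)u_j^2\le C\eta^{2\gamma}\big(Q(u)+3\|u\|_{L_2}^2\big).$$
As $\theta'\ge0$, we have $Q(v_l)\le1/r_l$. It follows that
$$\int_U\sum_lr_l^2v_l^2\le C\eta^{2\gamma}(\bar r^{-1}+3)\sum_lr_l^2\le\varepsilon\sum_lr_l^2$$
for a small $\eta$ independent of $n$. Integrating the numerator and denominator of (S2.2) over $\Omega\setminus U$ now shows that each new knot can be taken outside $U$.

Add the remaining knots, at least $\varepsilon n$ of them, one at a time, each at a point farthest from the current set. Each lies at distance at least $h_{X_n}$ from all its predecessors. Volume comparison gives $h_{X_n}\asymp n^{-1/d}$, and hence $q_{X_n}\ge cn^{-1/d}$. ∎

## S3. Proof of Theorem 2

We use the following setting here and in S4. Let $L\to\infty$ along a sequence, and write $N=N(L)$. Suppose that knot sets $X'\subset X$, depending on $L$, satisfy
$$R(X)<L^{-4s},\qquad|X\setminus X'|=o(N),\qquad\inf_LLq_{X'}>0.\tag{S3.1}$$
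Write $y=y(\xi)=|\xi|^{2s}$, abbreviate $m(y(\xi))$ to $m$, and put $\operatorname{vol}(S)=|S|/|B|$. For $a\in\mathbb C^{X'}$ and a real integrable function $F$, define $\hat a$ and the Hermitian matrix $\mathbf G(F)$ by
$$\hat a(\xi)=\sum_{x\in X'}a_xe^{-iLx\cdot\xi},\qquad a^*\mathbf G(F)a=(2\pi)^{-d}\int F|\hat a|^2.$$
Translating $F$ conjugates $\mathbf G(F)$ by a diagonal unitary matrix, so it leaves the eigenvalues unchanged.

A kernel with a positive continuous Fourier transform has uniformly positive definite Gram matrices on uniformly separated sets (Wendland, 2004, Theorem 12.3). Thus, with $c>0$ independent of $L$,
$$\mathbf G\big((1+y)^{-3}\big)\ge c\,\mathbf I.\tag{S3.2}$$

**Lemma 2.** *Assume (S3.1). Let $S=\{\alpha\le y\le\beta\}$ with $0<\alpha<\beta<1$. Let $F$ be bounded and integrable, with $F\le2/m$ on $S$ and $F\le1/(2m)$ outside $B$. Then $\mathbf G(F)$ has at least $\operatorname{vol}(S)N-o(N)$ negative eigenvalues.*

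*Proof.* **Step 1: an exact count.** Choose $\lambda\sim L^{-2s}$ with $\lambda^2>R(X)$ and $\lambda\notin\{\lambda_j\}$. For $a\in\mathbb C^X$, put $\mu_j=\sum_xa_x\phi_j(x)$. Let $\mathcal E\subset\ell_2$ be the space of the vectors $(y_j^{-3/2}\mu_j)_j$.

The operator $H=\operatorname{diag}(1-y_j^{-2})$ is bounded and invertible. By (S1.3), its compression to $\mathcal E^\perp$ is at least $1-R(X)/\lambda^2>0$. The Schur complement of this block therefore has as many negative eigenvalues as $H$, and its inverse is the compression of $H^{-1}$ to $\mathcal E$. Hence
$$\sum_j|\mu_j|^2/m(y_j)\ \text{ is negative definite on a space of dimension }\#\{j:y_j<1\}.\tag{S3.3}$$

**Step 2: from eigenfunctions to frequencies.** Dilate $\Omega$, the knots and the eigenfunctions by $L$, keeping the eigenfunctions orthonormal. Put $y_L(\xi)=\lambda(4\nu+L^2|\xi|^2)^s$, so that $(1+y_L)/(1+y)\to1$ uniformly. Let
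$$J(x,x')=\sum_j\frac{\phi_j(x)\phi_j(x')}{1+y_j},$$
and let $J_0$ be the stationary kernel with Fourier transform $(1+y_L)^{-1}$. On $L\Omega$, their squared RKHS norms are the minima, over extensions $\tilde u$, of
$$\|\tilde u\|_{L_2(L\Omega)}^2+\|y_L(D)^{1/2}\tilde u\|_{L_2(\mathbb R^d)}^2\quad\text{and}\quad\|\tilde u\|_{L_2(\mathbb R^d)}^2+\|y_L(D)^{1/2}\tilde u\|_{L_2(\mathbb R^d)}^2,$$
where $y_L(D)$ is the Fourier multiplier. The first is smaller, so $J-J_0$ is positive semidefinite on $L\Omega$. By (2.2), both kernels have trace $N\int_0^\infty(1+t)^{-1}bt^{b-1}dt+o(N)$ on $L\Omega$. Thus the nonnegative function $\varrho(x)=(J-J_0)(x,x)$ has integral $o(N)$.

By Sobolev embedding on unit balls, the unit ball of the first RKHS is bounded and equicontinuous at distance at least one from the boundary, uniformly in $L$. The same is then true of $\varrho$. Let $X''$ consist of the dilated knots of $X'$ at distance at least $\sqrt L$ from the boundary. Separation implies that $X''$ omits $o(N)$ knots. Comparing $\varrho(x)$ with its averages over small disjoint balls gives $\sum_{x\in X''}\varrho(x)=o(N)$.

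Extend $J$ by zero, and let $\mathsf J,\mathsf J_0$ be the integral operators of $J,J_0$ on $L_2(\mathbb R^d)$. Their spectra lie in $[0,1]$. Let $\mathsf S,\mathsf S_0:\mathbb C^{X''}\to L_2(\mathbb R^d)$ have columns $J(\cdot,x)$ and $J_0(\cdot,x)$. Their squared Hilbert–Schmidt norms are $O(N)$. Also $\|\mathsf S_0\|=O(1)$, by separation and Sobolev embedding. We claim that, for every continuous $p$ on $[0,1]$,
$$\|p(\mathsf J)\mathsf S-p(\mathsf J_0)\mathsf S_0\|_{\rm HS}^2=o(N).\tag{S3.4}$$

Let $P$ be multiplication by $1_{L\Omega}$. For fixed $l\ge0$, the columns of $\mathsf J_0^l\mathsf S_0$ are translates of a function that converges in $L_2$ as $L\to\infty$. Hence
$$\|(1-P)\mathsf J_0^l\mathsf S_0\|_{\rm HS}^2=o(N).$$
The operator $\mathsf J-P\mathsf J_0P$ lies between $0$ and $1$ and has trace $o(N)$. So its squared Hilbert–Schmidt norm is $o(N)$, and Mercer's theorem gives $\|P(J-J_0)(\cdot,x)\|^2\le\varrho(x)$. This proves (S3.4) for $p=1$. Powers follow by induction from
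$$\mathsf J^{l+1}\mathsf S-\mathsf J_0^{l+1}\mathsf S_0=\mathsf J(\mathsf J^l\mathsf S-\mathsf J_0^l\mathsf S_0)+(\mathsf J-P\mathsf J_0P)\mathsf J_0^l\mathsf S_0+(P\mathsf J_0P-\mathsf J_0)\mathsf J_0^l\mathsf S_0,$$
and general $p$ by uniform approximation.

Now let $\tilde F$ be continuous on $[0,\infty)$ with $\tilde F(t)=O(t^{-3})$ at infinity. Write $\tilde F(t)=(1+t)^{-2}p(1/(1+t))$. By (S3.4), the matrices $\mathsf S^*p(\mathsf J)\mathsf S$ and $\mathsf S_0^*p(\mathsf J_0)\mathsf S_0$ differ by $o(N)$ in trace norm. On $\mathbb C^{X''}$ they represent the forms
$$\sum_j\tilde F(y_j)|\mu_j|^2\quad\text{and}\quad a^*\mathbf G(\tilde F\circ y_L)a.\tag{S3.5}$$

**Step 3: conclusion.** Fix $[\alpha',\beta']\subset(\alpha,\beta)$ and put $C_F=1+\sup|F|$. Choose a continuous $\tilde F$ such that

- $\tilde F\ge1/m$ on $[\alpha,\beta]$, with equality on $[\alpha',\beta']$;
- $\tilde F=C_F$ on $[0,1]\setminus(\alpha,\beta)$;
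- $\tilde F=\min(C_F,1/m)$ on $(1,\infty)$.

For large $L$ we have $\tilde F\circ y_L\ge F+c(1+y)^{-3}$. Thus $\mathbf G(\tilde F\circ y_L)\ge\mathbf G(F)+c'\mathbf I$ by (S3.2).

In the space (S3.3), require that $a$ be supported on $X''$, and that $\mu_j=0$ whenever $y_j\in(0,1)\setminus[\alpha',\beta']$. By (2.2), at least $(\beta'^b-\alpha'^b)N-o(N)$ dimensions remain, and the first form in (S3.5) is nonpositive there. After removing $o(N)$ further dimensions, the two forms differ by at most $c'|a|^2/2$. Then $\mathbf G(F)$ is negative definite on what is left. Let $\alpha'\to\alpha$ and $\beta'\to\beta$. ∎

For the rest of this section $d\ge2$, so that $s>1$, and the constants $c_0,C$ are absolute. For $M\ge2$, put $\varepsilon=bM^{-20}$ and
$$S=\Big\{1-\frac1{4s}\le|\xi|\le1-\frac1{8s}\Big\},\qquad O=\Big\{1<|\xi|\le1+\frac\varepsilon s\Big\},$$
$$S'=\Big\{\Big(\frac{b\varepsilon}M\Big)^{1/d}\le|\xi|\le1-\frac\varepsilon{Ms}\Big\},\qquad\omega=\frac{1_{S'}}{|m|}.$$
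On $S$ we have $1/2\le y\le e^{-1/4}$, and on $O$ we have $y\le e^{2\varepsilon}$. Direct calculation gives
$$\frac2{|m|}\le7\text{ on }S,\quad m\le6\varepsilon\text{ on }O,\quad\operatorname{vol}(S)\ge\frac b8,\quad\operatorname{vol}(S')\ge1-\frac{3b\varepsilon}M.\tag{S3.6}$$
Let $k=\tau Z/(16s)$, where $Z$ is standard normal in $\mathbb R^d$ and $\tau$ is independent and uniform on $[1,2]$. Define the event
$$\mathcal A_\xi=\{\xi-k\in O,\ |k|\le1/2\}.$$

**Lemma 3.** *For $\xi\in S$ and $|\eta|\ge1$,*
$$\mathbb P(\mathcal A_\xi)\ge c_0\varepsilon,\qquad\mathbb E\big[1_{\mathcal A_\xi}\,\omega(\eta-k)\big]\le\frac CM\,y(\eta)^{-3}.$$

*Proof.* By Markov's inequality, with probability at least $1/2$ the component of $k$ orthogonal to $\xi$ has squared length at most $1/(16s)$. Condition on such a component and on $\tau$. Then $\mathcal A_\xi$ holds whenever the parallel component lies in a certain interval of length at least $\varepsilon/s$ inside $[-5/(16s),5/(16s)]$. Its density there is at least an absolute multiple of $s$. This proves the first bound.

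The second bound rests on two estimates. The first is
$$\mathbb E\big[1_{\mathcal A_\xi}\,y(\eta-k)^{-l}\big]\le C\varepsilon\,y(\eta)^{-l},\qquad l=3,6.\tag{S3.7}$$
To prove it, put $e=\eta/|\eta|$. If $|k|\le1/2$, then $|\eta-k|\ge|\eta|\exp(-2(k\cdot e)_+)$, and so
$$y(\eta-k)^{-l}\le y(\eta)^{-l}\big(1+\exp(4ls\,k\cdot e)\big).$$
Given $\tau$, weighting by the exponential shifts the mean of $k$ and multiplies the total mass by at most $C$. Whatever the mean, $16s|\xi-k|/\tau$ has a noncentral chi distribution. This is a mixture of central chi distributions, whose densities are bounded by an absolute constant. Hence $\xi-k\in O$ has probability at most $C\varepsilon$, and (S3.7) follows.

The second estimate, with $\delta=M\varepsilon$, is
$$\mathbb P\big(\mathcal A_\xi,\ 1-\delta/s\le|\eta-k|\le1\big)\le C\delta(\varepsilon/b)^{1/4}.\tag{S3.8}$$
Now put $e=(\eta-\xi)/|\eta-\xi|$. On this event, $|\eta-k|^2$ and $|\xi-k|^2$ differ by at most $5\delta/s$, while $|\eta|^2-|\xi|^2\ge1/(8s)$. Therefore
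$$k\cdot e\in[(1-40\delta)t_0,(1+40\delta)t_0],\qquad t_0=\frac{|\eta|^2-|\xi|^2}{2|\eta-\xi|}.$$
A centered normal variable of any variance falls in such an interval with probability at most $C\delta$. Moreover, the density of $k\cdot e$ given $\tau$ is at most twice its density given $\tau=2$.

Fix $k\cdot e$ and the component $Z_\perp$ of $Z$ orthogonal to $e$. Then $|\xi-k|^2$ is a quadratic polynomial in $\tau$ with leading coefficient $|Z_\perp|^2/(16s)^2$. It must lie in an interval of length at most $3\varepsilon/s$. The admissible values of $\tau$ therefore have measure at most
$$\min\big(1,C\sqrt{\varepsilon s}/|Z_\perp|\big)\le C(\varepsilon s)^{1/4}|Z_\perp|^{-1/2}.$$
Since $d\ge2$, we have $\mathbb E|Z_\perp|^{-1/2}\le Cd^{-1/4}$. Integrating over $\tau$, then over $Z_\perp$ and $k\cdot e$, proves (S3.8).

Finally, split the expectation into two parts. Where $|\eta-k|<1-\delta/s$, we have $\omega(\eta-k)\le2\delta^{-1}y(\eta-k)^{-3}$. By (S3.7), this part contributes at most $CM^{-1}y(\eta)^{-3}$. On the rest of the support, $\omega(\eta-k)\le CM/\varepsilon$. Bound the probability of that event by the geometric mean of (S3.8) and (S3.7) with $l=6$. Its contribution is at most
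$$C\,\frac M\varepsilon\sqrt{\delta\varepsilon}\,(\varepsilon/b)^{1/8}y(\eta)^{-3}=\frac CM\,y(\eta)^{-3}.\qquad∎$$

*Proof of Theorem 2.* Suppose that $\liminf\rho(X_n)<(1+\kappa)^{2/b}$ for some $\kappa>0$. Define $L$ by $n=(1+\kappa)N(L)$. By (2.2), condition (S3.1) holds along a subsequence. We shall bound $\kappa$ from below.

**Step 1: a subspace controlled by the shell $S$.** Put $\Gamma=7M\|\omega\|_\infty\ge1$, and apply Lemma 2 to
$$F=-7\cdot1_S+\Gamma1_{B\setminus S}+\tfrac12y^{-3}1_{B^c}.$$
We obtain a subspace $\mathcal V\subset\mathbb C^{X'}$ of dimension $v=\operatorname{vol}(S)N+o(N)$ on which
$$\Gamma\int_{B\setminus S}|\hat a|^2+\frac12\int_{B^c}y^{-3}|\hat a|^2\le7\int_S|\hat a|^2.\tag{S3.9}$$
By (S3.2), the ratio $|a|^2/\int_S|\hat a|^2$ is bounded on $\mathcal V$, uniformly in $L$. Choose a basis $a_1,\dots,a_v$ whose transforms are orthonormal in $L_2(S)$, and put
$$\mathcal K(\xi,\eta)=\sum_i\hat a_i(\xi)\overline{\hat a_i(\eta)}.$$
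Then $\int_S|\mathcal K(\xi,\eta)|^2d\xi=\mathcal K(\eta,\eta)$ for every $\eta$.

**Step 2: concentration near the diagonal.** For fixed disjoint measurable sets $E,E'\subset S$, we claim that
$$\int_E\int_{E'}|\mathcal K|^2=o(N).\tag{S3.10}$$
Let $\Pi$ be the projection with kernel $\mathcal K1_{S\times S}$. Let $\hat P$ be the projection onto Fourier transforms of functions supported in $L\Omega$. The bound on $|a|^2$ gives
$$\operatorname{tr}\Pi(1-\hat P)\le O(1)\sum_{x\in X'}\big\|(1-\hat P)(1_Se^{-iLx\cdot\xi})\big\|^2=o(N),$$
because all but $o(N)$ of the points $Lx$ are at distance at least $\sqrt L$ from the boundary.

The operator $\Theta=1_S\hat P1_S$ lies between $0$ and $1$ and has trace $\operatorname{vol}(S)N$. Hence
$$\|\Pi-\Theta\|_{\rm HS}^2\le v-2\operatorname{tr}\Pi\hat P+\operatorname{tr}\Theta=o(N).$$
The claim follows, since dominated convergence gives
$$\|1_E\hat P1_{E'}\|_{\rm HS}^2=(2\pi)^{-2d}L^d\int|\widehat{1_\Omega}(z)|^2\,|E\cap(E'+z/L)|\,dz=o(N).$$

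**Step 3: translating the ball.** Apply Lemma 2 to the shell $S'$ and $F=1_O/(12\varepsilon)-2\omega$. By (S3.6) and translation invariance, every matrix $\mathbf G(F(\cdot-k))$ has at most
$$r=\big(\kappa+3b\varepsilon/M+o(1)\big)N$$
positive eigenvalues, with $r$ independent of $k$.

Let $E_k=\{\xi\in S:\mathcal A_\xi\text{ holds}\}$. In the basis $(a_i)$, let $\mathbf U_k$ and $\mathbf W_k$ represent the forms $\int_{E_k}|\hat a|^2$ and $\int\omega(\cdot-k)|\hat a|^2$. Then $0\le\mathbf U_k\le\mathbf I$. The matrix $\mathbf U_k-24\varepsilon\mathbf W_k$ has at most $r$ positive eigenvalues, each at most one. Multiplying by $\mathbf U_k$ and taking traces gives
$$\operatorname{tr}\mathbf U_k^2\le r+24\varepsilon\operatorname{tr}\mathbf U_k\mathbf W_k.\tag{S3.11}$$

**Step 4: averaging over $k$.** We have
$$\operatorname{tr}\mathbf U_k^2=\int_{E_k}\mathcal K(\xi,\xi)\,d\xi-\int_{E_k}\int_{S\setminus E_k}|\mathcal K|^2.$$
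Lemma 3, (S3.10) and dominated convergence yield $\mathbb E\operatorname{tr}\mathbf U_k^2\ge c_0\varepsilon v-o(N)$. Next,
$$\operatorname{tr}\mathbf U_k\mathbf W_k=\int_{E_k}\int_{\mathbb R^d}\omega(\eta-k)|\mathcal K(\xi,\eta)|^2\,d\eta\,d\xi.$$
We bound its expectation over three ranges of $\eta$.

- The range $S$ contributes $o(N)$ by (S3.10), since $\omega(\cdot-k)$ is bounded and vanishes on $E_k$.
- The range $B\setminus S$ contributes at most $7\|\omega\|_\infty v/\Gamma=v/M$, by (S3.9).
- The range $B^c$ contributes at most $CM^{-1}\int_{B^c}y^{-3}\mathcal K(\eta,\eta)\,d\eta\le14Cv/M$, by Lemma 3 and (S3.9).

Substitute these bounds into (S3.11), divide by $N$ and let $L\to\infty$:
$$(c_0-C/M)\,\varepsilon\operatorname{vol}(S)\le\kappa+3b\varepsilon/M.$$
Take $M$ to be a sufficiently large absolute constant. Since $\operatorname{vol}(S)\ge b/8$, we get $\kappa\ge c_0b\varepsilon/32=c_1b^2$, with $c_1>0$ absolute. Therefore
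$$\liminf\rho(X_n)\ge(1+c_1b^2)^{2/b}\ge1+2c_1b.\qquad∎$$

## S4. Proof of Theorem 3

Scale $\Lambda$ so that the shortest nonzero vector of $\Lambda^*$ has length $2$, and write $\Delta=\Delta(\Lambda^*)$. Then $|\Omega\cap h\Lambda|\sim N(1/h)/\Delta$. For a $\Lambda$-design with $h=h_n$, (2.2) gives
$$\lambda_{n+1}^2\sim\Delta^{2/b}h^{4s}=h^{4s}/\rho_\Lambda.\tag{S4.1}$$
The upper bound needs the following inequality, in which $|D|^s$ is the Fourier multiplier $|\xi|^s$.

**Lemma 4.** *If $v\in H^{3s}(\mathbb R^d)$ vanishes on $h\Lambda$, then $\||D|^sv\|_{L_2}\le h^{2s}\||D|^{3s}v\|_{L_2}$.*

*Proof.* By scaling, take $h=1$. List a coset of $\Lambda^*$ as $\xi_1,\xi_2,\dots$, with lengths $r_1\le r_2\le\cdots$, and put $m_j=m(r_j^{2s})$. Since $\hat v$ is integrable, Poisson summation gives $\sum_j\hat v(\xi_j)=0$ on almost every coset. It suffices to prove that $\sum_jm_j|\hat v(\xi_j)|^2\ge0$ on almost every coset.

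This is clear if $r_1\ge1$. If $0<r_1<1$, then $r_2\ge2-r_1>1$. By the Cauchy–Schwarz inequality, it is enough to show that
$$\sum_{j\ge2}\frac1{m_j}\le\frac1{|m_1|}.\tag{S4.2}$$

Write
$$\frac1{m(t)}=\frac1{2(t-1)}-\psi(t),\qquad\psi(t)=\frac1t-\frac1{2(t+1)},$$
and note that $\psi$ is decreasing. The numbers $t_1=r_1^{2s}$ and $t_2=(2-r_1)^{2s}$ satisfy $t_1+t_2\ge2$ and $t_1t_2\le1$. Since $m_2\ge m(t_2)$,
$$\frac1{|m_1|}-\frac1{m_2}\ge\psi(t_1)+\psi(t_2)\ge\psi(t_1)+\psi(1/t_1)=t_1+\frac1{t_1}-\frac12\ge\frac32.$$
As $2s>d$, it remains to show that $\sum_{j\ge3}1/m(r_j^d)\le3/2$.

For $d=1$, we have $r_j\ge j-1$, and the sum is at most $1/4$. For $d\ge2$, we use three consequences of $|\xi_i-\xi_j|\ge2$.

- We have $r_1^2+r_2^2+r_3^2\ge4$, so $r_3^2\ge3/2$.
- Points of length below $\sqrt2$ have pairwise negative inner products. There are at most $d+1$ of them, so $r_{d+2}\ge\sqrt2$.
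- By volume comparison, at most $(t+1)^d$ points have length at most $t$.

The last two facts give
$$\sum_{j\ge d+2}r_j^{-3d}\le\int_{\sqrt2}^\infty3d\,t^{-3d-1}\big[(1+2^{-1/2})^dt^d-(d+1)\big]\,dt.$$
Consequently,
$$\sum_{j\ge3}\frac1{m(r_j^d)}\le\frac{d-1}{m\big((3/2)^{d/2}\big)}+\frac{\frac32\big(\frac{2+\sqrt2}4\big)^d-(d+1)2^{-3d/2}}{1-2^{-d}}.$$
The right side is below $1.491$ for $d=2$ and below $1.33$ for $d=3$. For $d\ge4$, its two terms are below $0.33$ and $0.85$. This proves (S4.2). ∎

*Proof of the lower bound.* Suppose that $\liminf\rho(X_n)<\rho_\Lambda$. By (S4.1), there is $\beta>1$ such that (S3.1) holds along a subsequence, with
$$L=\beta/h,\qquad X'=\Omega\cap h\Lambda,\qquad X=X_n\cup X'.$$
Here $N\sim\beta^d\Delta n$, and the functions $\hat a$ are periodic under $\beta^{-1}\Lambda^*$. Let $E$ be the image of $B$ in the torus $\mathbb R^d/\beta^{-1}\Lambda^*$, and let $p$ be its normalized measure. The translates of $B$ overlap, so $p<\beta^d\Delta$.

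Let $\mathbf T$ represent the integral of $|\hat a|^2$ over $E$ with respect to normalized measure. Then $0\le\mathbf T\le\mathbf I$ and $\operatorname{tr}\mathbf T=pn+o(n)$. The entries of $\mathbf T$ are Fourier coefficients of $1_E$, and each fixed lattice difference occurs $n+o(n)$ times in $X'$. Parseval's identity therefore gives $\operatorname{tr}\mathbf T^2=pn+o(n)$. It follows that at most $pn+o(n)$ eigenvalues of $\mathbf T$ exceed any fixed positive number.

For a shell $S$ as in Lemma 2, take $F=2/m$ on $S$ and $F=\frac12(1+y)^{-3}$ elsewhere. The periodization of $F$ is at least $c-C1_E$. Hence $\mathbf G(F)$ has at most $pn+o(n)$ negative eigenvalues. Lemma 2 gives $\operatorname{vol}(S)\beta^d\Delta\le p$, which is false when $\operatorname{vol}(S)$ is close to one. ∎

*Proof of the upper bound.* Fix $M\ge1$ and a small $\delta>0$. Let $\Omega^\delta$ be the set of points of $\Omega$ within distance $\delta$ of the boundary. Add to $\Omega\cap h\Lambda$ a maximal set of points of $\Omega^{2\delta}$ at distance at least $h/M$ from each other and from the lattice knots. For small $h$, the resulting set $X$ satisfies
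$$h_X\le Ch,\qquad|X|\le(1+C\delta M^d)N(1/h)/\Delta.\tag{S4.3}$$
Here and below, $C$ is independent of $M$, $\delta$ and $h$.

Let $w=w_h$ be admissible in (S1.1) for $X$. Extend $u=\mathcal Tw$ to $\mathbb R^d$ as $A^{-1}(w1_\Omega)$. Then
$$\|A^{1/2}u\|_{L_2}^2=\|\mathcal Tw\|_{\mathcal N}^2=\int_\Omega uw,\qquad\|Au\|_{L_2}=\|w\|_{L_2(\Omega)}.$$
By (S1.2) and interpolation, $\|u\|_{H^{2s-1}(\mathbb R^d)}=o(h^s)$. We bound $\int_\Omega uw$ near the boundary and in the interior separately.

Take a smooth compactly supported $\zeta$ with $0\le\zeta\le1$, equal to one on $\Omega^\delta$ and to zero on $\Omega\setminus\Omega^{2\delta}$. The commutator $[A^{1/2},\zeta]$ has order $s-1$. Applying it to the Stein extension of $u|_\Omega$ and interpolating gives
$$\|\zeta u\|_{H^s(\Omega)}\le C\|u\|_{H^s(\Omega)}+C_\delta\|u\|_{L_2(\Omega)}.$$
The zeros of $\zeta u$ have fill distance at most $h/M$. Lemma 1 and (S1.2) thus yield
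$$\int_{\Omega^\delta}|uw|\le\big(CM^{-s}+o(1)\big)h^{4s}.\tag{S4.4}$$

Next, take a smooth $\chi$ with $0\le\chi\le1$, compactly supported in the interior of $\Omega$ and equal to one on $\Omega\setminus\Omega^\delta$. Put $v=\chi u$, which vanishes on all of $h\Lambda$. If $\tilde w$ is the minimum-norm extension of $w$, then
$$A^{3/2}v=\chi A^{1/2}\tilde w+\big([A^{3/2},\chi]A^{-3/2}\big)A^{1/2}\tilde w-A^{3/2}\chi A^{-1}(1_{\Omega^c}\tilde w).$$
The first term has $L_2$ norm at most one. The other two depend compactly on $w\in\mathcal N$:

- The Fourier kernel of $[A^{3/2},\chi]A^{-3/2}$ is bounded by a rapidly decreasing function of $\xi-\eta$ times $(1+|\eta|)^{-1}$. This operator is therefore a norm limit of Hilbert–Schmidt operators.
- The kernel $\chi(x)\Psi(x,x')1_{\Omega^c}(x')$ is smooth and compactly supported in $x$, and all its $x$-derivatives decay exponentially in $x'$.

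By (S1.2), $w_h\to0$ weakly in $\mathcal N$. Hence $\|A^{3/2}v\|_{L_2}\le1+o(1)$.

Finally, $Av=\chi w+[A,\chi]u$, where $\|[A,\chi]u\|_{L_2}\le C_\delta\|u\|_{H^{2s-1}}=o(h^s)$. Since $\|v\|_{L_2}=O(h^{3s})$, Lemma 4 gives
$$\int_\Omega\chi^2uw=\langle v,Av\rangle+o(h^{4s})=\||D|^sv\|_{L_2}^2+o(h^{4s})\le(1+o(1))h^{4s}.$$
The choice of $w_h$ was arbitrary. Together with (S4.4), this shows that
$$R(X)\le\big(1+CM^{-s}+o(1)\big)h^{4s}.$$

Given $n$, choose $h$ so that the bound on $|X|$ in (S4.3) equals $n$. Complete $X$ to $n$ knots by adding farthest points, as in S2. The resulting sequence is quasi-uniform, and
$$\limsup\rho(X_n)\le(1+CM^{-s})(1+C\delta M^d)^{2/b}\rho_\Lambda.$$
Taking $M$ large and then $\delta$ small proves the last assertion of the theorem. Letting $M\to\infty$ and $\delta M^d\to0$ sufficiently slowly with $n$ produces a $\Lambda$-design with $\rho(X_n)\to\rho_\Lambda$. ∎

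## S5. Proof of Corollary 1

Part 1 follows from Theorem 2 and from Theorem 3, since $\Delta=1$ when $d=1$.

For part 2, the largest lattice packing densities in dimensions $2,3,4,5,6$ are below $0.9070$, $0.7405$, $0.6169$, $0.4653$ and $0.3730$, respectively. For $d\ge7$, Blichfeldt's bound gives $\Delta\le(d+2)2^{-d/2-1}<0.398$. Both facts are in Conway and Sloane (1999, Chapter 1). In each stated case, $\Delta^{-2-4\nu/d}>6$, and Theorems 1 and 3 give the result. ∎
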